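# Near-Optimal Lipschitz Policies in Multi-Agent Reinforcement Learning: Sharp Rates and the Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent reinforcement learning (MARL) often restricts the search to policies that vary smoothly with the state. Bukharin et al. justified this restriction by showing that a smooth environment with $n$ joint actions has an $\epsilon$-optimal policy with Lipschitz constant $O(n\log n\cdot L_Q/\epsilon)$, where $L_Q$ bounds the Lipschitz constant of the Q-function. Known results on softmax lower the factor $n\log n$ to $\log n$, which is optimal among fixed rules that see only the Q-values of the current state. In this work we show that the correct factor for Euclidean states in $\mathbb R^d$ is $\Theta(\sqrt{\min\{\log n,d\}})$. The upper bound holds for the stronger notion of smoothness given by the symmetrized KL divergence. For that notion we also find the exact dimension-free factor, $(2\sqrt2/3-o(1))\sqrt{\log n}$. Our lower bounds match the dependence on the accuracy, the discount factor, and the smoothness of rewards and transitions. We extend the results to $\ell_\infty$ perturbations.

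## 1 Introduction

MARL policies are usually trained on exact states and deployed on noisy ones. A common defense is to penalize the change in the policy under small perturbations of its input [1, 2]. This makes sense only if some policy with a small penalty also earns a high reward. We therefore ask how smooth a near-optimal policy can be.

Bukharin et al. [1] gave an answer for environments with Lipschitz rewards and transitions. They showed that a softmax of the optimal Q-function is near-optimal and Lipschitz, with a constant proportional to $n\log n$. For $N$ agents with $m$ actions each we have $n=m^N$, so this constant is exponential in $N$. A sharper analysis of softmax makes it linear in $N$ [3, 4]. We show that the true growth is $\sqrt N$.

**Theory.** The table lists the factor multiplying $L_Q/\epsilon$ in the Lipschitz constant, for Euclidean states.

| Result | Factor |
|---|---|
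| Bukharin et al. [1] | $2n\log n$ |
| Best fixed function of the Q-values [3, 4] | $\Theta(\log n)$ |
| Standard Gaussian smoothing | $O(\sqrt d)$ |
| **Theorem 1** (upper bound) | $\min\{\frac{2\sqrt2}{3}\sqrt{\log n},\,2\sqrt d\}$ |
| **Theorem 2** (lower bound, all $n$ and $d$) | $\frac29\sqrt{\min\{\lfloor\log_2 n\rfloor,\,d\}}$ |
| **Theorem 3** (lower bound, KL smoothness, large $d$, small $\epsilon$) | $(\frac{2\sqrt2}{3}-o(1))\sqrt{\log n}$ |

**Method.** We treat the existence of a smooth near-optimal policy as a convex feasibility problem. A certificate of infeasibility would define a reversible Markov chain on the states. Averaging the greedy policy along this chain would then produce more than $\log n$ entropy, which is impossible with $n$ actions.

**Extension to $\ell_\infty$ perturbations.** For the other norm commonly used in adversarial training, we obtain the factor $O(\sqrt{\log d\,\log n})$. It is tight when $d\le n\le e^{\sqrt d}$.

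**Contributions.** We give (1) a dimension-free $\sqrt{\log n}$ bound under the smoothness assumption of [1], (2) a lower bound matching in all parameters, (3) the exact leading constant for KL smoothness, and (4) the corresponding rate in $\ell_\infty$.

## 2 Background

This section fixes the setting and reviews related work. Logarithms are natural unless a base is shown.

• **Cooperative Markov Games.** The agents share a Borel state space $\mathcal S\subseteq\mathbb R^d$ and a finite joint action space $\mathcal A$ of size $n\ge2$. The transition kernel is $\mathbb P$, the common reward satisfies $|r|\le1$, and the discount factor is $\gamma\in[0,1)$. As in the theory of [1], a policy $\pi(\cdot|s)$ is a stationary randomized rule for the joint action. We write $V^\pi$ for its value, and $V^*,Q^*$ for the optimal value functions. We call $\pi$ *$\epsilon$-optimal* if
$$V^*(s)-V^\pi(s)\le \frac{\epsilon}{1-\gamma}\qquad\text{for all }s\in\mathcal S .$$

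• **Smooth Policies.** Shen et al. [2] regularize single-agent policies by the symmetrized KL divergence between their outputs at nearby states. The ERNIE framework [1] brings adversarial regularization to MARL and contains the existence theorem that we improve. Kumar et al. [5] smooth a policy by adding Gaussian noise to its input, a device whose cost in our setting grows as $\sqrt d$. Lipschitz near-optimal policies have also been obtained for controlled diffusions [6] and for risk-averse control [7, 8].

• **Smooth Selection.** Softmax, also known as the exponential mechanism [3], selects among $n$ scores with expected error $\epsilon$ and is $O(\log n/\epsilon)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Epasto et al. [4] proved that no function of the score vector does better. To our knowledge, this gives the best previous dimension-free bound for our problem. Smaller constants are known when the whole score vector is Lipschitz in $\ell_1$ or $\ell_2$ [4, 9], but a smooth environment only controls each score separately.

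• **Metric Geometry.** Square-root bounds are familiar for random partitions of Euclidean and $L_p$ spaces [10, 11]. Those bounds depend on the dimension, the number of points, or the doubling constant. Ours depends only on the number of actions.

We borrow three ideas from this area. Ball [12] passed from Lipschitz constraints to reversible chains by duality and introduced Markov type, which Naor et al. [13] later established for $L_p$. The control of heat-kernel gradients by entropy growth is a known technique for random walks; see [14]. One of our lower bounds uses the $\mathbb Z/2$-homology cover of a graph, which Arzhantseva et al. [15] used to construct Hilbert space embeddings.

## 3 From Smooth Environments to Optimally Smooth Policies

This section states our results, and Appendix A contains the proofs. Write
$$J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_a\big(p(a)-q(a)\big)\log\frac{p(a)}{q(a)} .$$

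**Definition 1.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$. The environment is *$(L_r,L_{\mathbb P})$-smooth* if, for all $s,s',a$,
$$|r(s,a)-r(s',a)|\le L_r\|s-s'\|,\qquad \|\mathbb P(\cdot|s,a)-\mathbb P(\cdot|s',a)\|_1\le L_{\mathbb P}\|s-s'\| .$$
In this case we put $L_Q=L_r+\gamma L_{\mathbb P}/(1-\gamma)$. A policy is *$L$-smooth* if, for all $s,s'$,
$$\|\pi(\cdot|s)-\pi(\cdot|s')\|_1\le L\|s-s'\|.$$
It is *$L$-KL-smooth* if, for all $s,s'$,
$$J\big(\pi(\cdot|s),\pi(\cdot|s')\big)\le L^2\|s-s'\|^2 .$$

The first two notions are those of [1]. Pinsker's inequality gives $\|p-q\|_1^2\le J(p,q)$, so an $L$-KL-smooth policy is $L$-smooth with the same constant.

• **Existence of smoother near-optimal policies.** Our main result is the following.

**Theorem 1.** *Suppose the environment is $(L_r,L_{\mathbb P})$-smooth in the Euclidean norm. For every $\epsilon>0$ there is an $\epsilon$-optimal policy that is $L$-KL-smooth, and hence $L$-smooth, with*
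$$L=\min\Big\{\frac{2\sqrt2}{3}\sqrt{\log n},\ 2\sqrt d\Big\}\,\frac{L_Q}{\epsilon}.$$

The first term is new, and the second comes from Gaussian smoothing. The theorem does not conflict with the lower bound of [4], because our policy at $s$ depends on the values of $Q^*$ at other states.

• **Optimality of the rate.** Our lower bounds hold for every choice of parameters satisfying
$$\gamma\in[\tfrac12,1),\qquad L_r,L_{\mathbb P}>0,\qquad 0<\epsilon\le\tfrac15. \tag{1}$$

**Theorem 2.** *Assume (1), and let $n\ge2$ and $d\ge1$. There is an $(L_r,L_{\mathbb P})$-smooth environment with $n$ actions and finitely many states in Euclidean $\mathbb R^d$ in which every $\epsilon$-optimal $L$-smooth policy satisfies*
$$L\ge\frac29\sqrt{\min\{\lfloor\log_2n\rfloor,\,d\}}\ \frac{L_Q}{\epsilon}.$$

Thus, under (1), Theorem 1 is optimal within a factor of $9$ for both notions of smoothness, simultaneously in $n,d,\epsilon,\gamma,L_r$ and $L_{\mathbb P}$.

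• **Optimality of the constant.** For KL smoothness, even the number $2\sqrt2/3$ cannot be lowered.

**Theorem 3.** *Assume (1), and suppose $\kappa:=(3\log n)^{1/3}\ge5$. There is an $(L_r,L_{\mathbb P})$-smooth environment with $n$ actions and finitely many states in some Euclidean space in which every $\epsilon$-optimal $L$-KL-smooth policy satisfies*
$$L\ge\Big(1-\frac\epsilon2\Big)\Big(1-\frac4\kappa\Big)^{3/2}\,\frac{2\sqrt2}{3}\sqrt{\log n}\ \frac{L_Q}{\epsilon}.$$

Let $C_n$ be the least factor that can replace the minimum in Theorem 1 in every dimension. Letting $\epsilon\to0$ in Theorem 3 gives
$$C_n=\Big(\frac{2\sqrt2}{3}-O\big((\log n)^{-1/3}\big)\Big)\sqrt{\log n}.$$

• **Smoothness under $\ell_\infty$ perturbations.** In this norm the factor $\log n$ is needed when $d=n$, by the selection lower bound of [4]. In MARL, however, $n$ is typically exponential in the number of agents while $d$ is polynomial. The square-root gain then persists.

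**Theorem 4.** *Let $d\ge3$ and suppose the environment is $(L_r,L_{\mathbb P})$-smooth in the $\ell_\infty$ norm. For every $\epsilon>0$ there is an $\epsilon$-optimal $L$-KL-smooth policy with*
$$L=9\sqrt{\log d\,\log n}\ \frac{L_Q}{\epsilon} .$$
*Conversely, assume (1) and $256\le d\le n\le e^{\sqrt d}$. Then there is such an environment in which every $\epsilon$-optimal $L$-smooth policy has $L\ge10^{-3}\sqrt{\log d\,\log n}\,L_Q/\epsilon$.*

We close this section with three remarks on the use of these results.

**Remark 1 (Scaling with the number of agents).** For $N$ agents with $m$ actions each, Theorem 1 gives $L\le\sqrt{N\log m}\,L_Q/\epsilon$. Each agent's marginal policy inherits this bound by data processing. With $n=2^N$ and $d=N$, the example in Theorem 2 is a game of $N$ agents with binary actions, so the factor $\sqrt N$ is necessary.

**Remark 2 (Correlation between agents).** Like the softmax policy of [1], our policy may correlate the agents' actions. This cannot be avoided. Take $\mathcal S=[0,1]$, two agents with binary actions, and a constant transition kernel. Let the reward be $1-s$ for $(0,0)$, $s$ for $(1,1)$, and $-1$ otherwise. Suppose a continuous product policy loses less than $1/2$ at both endpoints. Then the first agent plays uniformly at some state. There the agents disagree with probability $1/2$, and the loss is at least $3/4$.

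**Remark 3 (Bias of adversarial regularization).** Let $\mathcal S$ be finite and Euclidean. Suppose $\hat\pi$ maximizes the expected value minus $\lambda$ times an average over $s$ of
$$\max_{\|s'-s\|\le\delta}\mathrm{KL}\big(\pi(\cdot|s')\,\|\,\pi(\cdot|s)\big).$$
This is the ERNIE objective applied to the joint policy. Comparing $\hat\pi$ with the policy of Theorem 1 shows that its expected loss in value is at most
$$\min_{\epsilon>0}\Big\{\frac{\epsilon}{1-\gamma}+\frac{8\lambda\delta^2L_Q^2\log n}{9\epsilon^2}\Big\}=\Big(\frac{6\lambda\delta^2L_Q^2\log n}{(1-\gamma)^2}\Big)^{1/3}.$$

## 4 Method

### 4.1 Smoothing along a Dual Markov Chain

Theorem 1 asks for small regret at every state and small divergence at every pair of states. Both constraints are convex in the policy. Their multipliers, $\mu_s$ and $w_{ss'}$, define a reversible chain with jump rates $w_{ss'}/\mu_s$.

We average the greedy policy along this chain for time $t$. A stationary reversible chain in Euclidean space moves at most diffusively, so the weighted regret grows at most like $\sqrt t$. The weighted divergence is exactly the rate at which the policy gains entropy, so its integral over all times is at most $\log n$. These two facts give a time at which the Lagrangian is small.

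### 4.2 Building a Worst-Case Environment

The argument above can be tight only if the rate of entropy gain is proportional to $\sqrt T-\sqrt t$ up to some time $T$. To prove Theorem 3, we build a graph with this profile. At each vertex the actions are sorted into levels, and level $j+1$ is about $\exp(\sqrt T-\sqrt j)$ times larger than level $j$. A cover of this graph lies in a Euclidean cube, where the square root of an action's level is a Lipschitz loss.

## 5 Discussion

Our results describe the best smooth joint policy in a known environment. For a finite state space it solves a convex program, but we do not show that gradient training finds it. The exact constant is established only for KL smoothness, using very large dimension. For $\ell_1$ smoothness we determine the order and leave the constant open. The $\ell_\infty$ lower bound is proved only in the range stated in Theorem 4.

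## A Proofs

### A.1 Upper Bounds

Since $|V^*|\le1/(1-\gamma)$, the equation $Q^*=r+\gamma\mathbb PV^*$ shows that each $Q^*(\cdot,a)$ is $L_Q$-Lipschitz, as observed in [1]. The Bellman equations also give
$$V^*(s)-V^\pi(s)=\Big[\max_aQ^*(s,a)-\sum_a\pi(a|s)Q^*(s,a)\Big]+\gamma\,\mathbb P^\pi(V^*-V^\pi)(s), \tag{2}$$
where $\mathbb P^\pi$ is the state kernel under $\pi$. Hence $\pi$ is $\epsilon$-optimal if the bracket is at most $\epsilon$ at every state.

Let $X\subset\mathbb R^d$ be finite, let $\mu$ be a strictly positive probability vector on $X$, and let $w_{xy}=w_{yx}\ge0$. Denote by $(Y_t)$ the continuous-time chain with jump rates $w_{xy}/\mu_x$ and $Y_0\sim\mu$. It is stationary and reversible. Put
$$W=\sum_{\{x,y\}}w_{xy}\|x-y\|^2,$$
where the sum is over unordered pairs of distinct points.

**Lemma 1 (Markov type [12, 13]).** *For all $t\ge0$,*
$$\mathbb E\|Y_t-Y_0\|^2\le2M^2tW, \tag{3}$$
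*where $M=1$ for the Euclidean norm, and $M=4\sqrt{2e\log d}$ for the $\ell_\infty$ norm with $d\ge3$.*

*Proof.* Let $-\mathcal L$ be the generator. The operator $\mathcal L$ is self-adjoint on $L^2(\mu)$, and $\langle f,\mathcal Lf\rangle_\mu=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2$. Since $1-e^{-u}\le u$,
$$\mathbb E\big(f(Y_t)-f(Y_0)\big)^2=2\langle f,(I-e^{-t\mathcal L})f\rangle_\mu\le2t\langle f,\mathcal Lf\rangle_\mu .$$
Summing over the coordinate functions proves the Euclidean case.

For $\ell_\infty$ we use [13, Theorem 1.2]. It states that for $2\le p<\infty$, every stationary reversible chain $(Z_k)$ on a finite subset of $L_p$ satisfies
$$\mathbb E\|Z_k-Z_0\|_p^2\le16(p-1)\,k\,\mathbb E\|Z_1-Z_0\|_p^2.$$
For $p=2\log d$ we have $\|\cdot\|_\infty\le\|\cdot\|_p\le\sqrt e\,\|\cdot\|_\infty$, so $\mathbb E\|Z_k-Z_0\|_\infty^2\le M^2k\,\mathbb E\|Z_1-Z_0\|_\infty^2$. Apply this to the transition matrix $I-\mathcal L/c$ with $c$ large. Then $\mathbb E\|Z_1-Z_0\|_\infty^2=2W/c$. Averaging over $k\sim\mathrm{Poisson}(ct)$ gives (3). ∎

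**Lemma 2 (Smooth selection).** *Suppose the norm satisfies (3) for all such chains. Let $X\subseteq\mathbb R^d$ be any set, let $f_a:X\to\mathbb R$ be $1$-Lipschitz for each $a\in\mathcal A$, and let $\rho>0$. Put $f^*=\max_af_a$ and*
$$L=\frac{2\sqrt2}{3}\,\frac{M\sqrt{\log n}}{\rho}.$$
*Then there are distributions $(p_x)_{x\in X}$ on $\mathcal A$ such that, for all $x,y\in X$,*
$$R_x(p):=f^*(x)-\sum_ap_x(a)f_a(x)\le\rho,\qquad J(p_x,p_y)\le L^2\|x-y\|^2. \tag{4}$$

*Proof.* **Step 1: reduction to finite sets.** The space of all families $(p_x)$ is compact in the product topology. Each constraint in (4) is closed, because $J$ is lower semicontinuous. By the finite intersection property, we may assume that $X$ is finite. Suppose for contradiction that (4) has no solution.

**Step 2: duality.** Let $F(p)$ be the vector with entries $R_x(p)-\rho$ and $J(p_x,p_y)-L^2\|x-y\|^2$, indexed by points and unordered pairs. Its entries are convex in $p$, and they are finite when $p$ is strictly positive. The set
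$$C=\{u:\ u\ge F(p)\text{ for some strictly positive }p\}$$
is therefore nonempty, convex and upward closed.

There is an $\eta_0>0$ with $\eta_0\mathbf 1\notin C$, since otherwise a limit point of approximate solutions would solve (4). Separate $\eta_0\mathbf 1$ from $C$ by a nonzero vector $(\mu,w)$. This vector is nonnegative because $C$ is upward closed. Thus $\langle(\mu,w),F(p)\rangle$ is bounded below by a positive constant on all strictly positive $p$.

The entries $R_x(p)-\rho$ are bounded, so this remains true after we increase every $\mu_x$ slightly. After rescaling, $\mu$ is a strictly positive probability vector, and for some $\eta>0$,
$$\sum_x\mu_xR_x(p)+\sum_{\{x,y\}}w_{xy}J(p_x,p_y)\ge\rho+L^2W+2\eta \tag{5}$$
for every strictly positive $p$.

**Step 3: regret along the chain.** Let $(Y_t)$ be the chain defined by $(\mu,w)$, and choose $a(x)\in\arg\max_af_a(x)$. Fix $\theta\in(0,1)$ so small that $\theta(f^*(x)-f_a(x))\le\eta$ for all $x,a$. Define the strictly positive family
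$$p^t_x(a)=(1-\theta)\Pr[a(Y_t)=a\mid Y_0=x]+\theta/n .$$
Stationarity gives $\mathbb Ef^*(Y_0)=\mathbb Ef^*(Y_t)=\mathbb Ef_{a(Y_t)}(Y_t)$. Therefore, by (3),
$$\begin{aligned}
\sum_x\mu_xR_x(p^t)&\le\eta+\mathbb E\big[f_{a(Y_t)}(Y_t)-f_{a(Y_t)}(Y_0)\big]\\
&\le\eta+\mathbb E\|Y_t-Y_0\|\le\eta+M\sqrt{2tW}.
\end{aligned} \tag{6}$$

**Step 4: entropy along the chain.** Let
$$H(t)=-\sum_x\mu_x\sum_ap^t_x(a)\log p^t_x(a)\in[0,\log n].$$
The backward equation reads $\mu_x\,\partial_tp^t_x=\sum_yw_{xy}(p^t_y-p^t_x)$. Using $\sum_a\partial_tp_x^t(a)=0$ and the symmetry of $w$, we get
$$H'(t)=\sum_{x,y}w_{xy}\sum_a\big(p_x^t(a)-p_y^t(a)\big)\log p_x^t(a)=\sum_{\{x,y\}}w_{xy}J(p^t_x,p^t_y)\ge0. \tag{7}$$

**Step 5: contradiction.** Put $\Lambda=\rho+L^2W+\eta$. By (5), (6) and (7),
$$H'(t)\ge\big(\Lambda-M\sqrt{2tW}\big)_+\qquad\text{for all }t\ge0.$$
If $W=0$, then $H$ is unbounded, which is impossible. If $W>0$, integration gives
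$$\log n\ge\int_0^\infty\big(\Lambda-M\sqrt{2tW}\big)_+\,dt=\frac{\Lambda^3}{6M^2W}.$$
But the inequality of arithmetic and geometric means gives
$$\Lambda^3>\Big(\frac\rho2+\frac\rho2+L^2W\Big)^3\ge\frac{27}{4}\rho^2L^2W=6M^2W\log n .$$
This is a contradiction. ∎

**Proof of Theorem 1.** If $L_Q=0$, a constant policy is optimal. Otherwise put $f_a=Q^*(\cdot,a)/L_Q$ and $\rho=\epsilon/L_Q$. Apply Lemma 2 with $M=1$, and set $\pi(\cdot|s)=p_s$. This policy is Lipschitz by Pinsker's inequality, and hence measurable. It is $\epsilon$-optimal by (2). This proves the first bound.

For the second bound, extend each $f_a$ to a $1$-Lipschitz function on $\mathbb R^d$ by McShane's formula. Let $a(y)$ be the first maximizer of $f_a(y)$, so that $f^*(s)-f_{a(y)}(s)\le2\|s-y\|$. Let $\pi(\cdot|s)$ be the law of $a(s+\sigma G)$, where $G$ is a standard Gaussian vector and $\sigma=\rho/(2\sqrt d)$. Then $R_s(\pi)\le2\sigma\,\mathbb E\|G\|\le\rho$. By data processing, $J(\pi(\cdot|s),\pi(\cdot|s'))\le\|s-s'\|^2/\sigma^2$. ∎

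**Proof of the upper bound in Theorem 4.** Apply Lemma 2 in the same way with $M=4\sqrt{2e\log d}$. The resulting constant is $\frac{2\sqrt2}{3}\cdot4\sqrt{2e}=\frac{16}{3}\sqrt e<9$. ∎

### A.2 Lower Bounds

Throughout this subsection we assume (1) and put
$$\rho=\frac{\epsilon}{(1-\epsilon/2)L_Q},\qquad\text{so that}\qquad\frac1\rho\ge\frac{9}{10}\,\frac{L_Q}{\epsilon}.$$

**Lemma 3 (From losses to environments).** *Let $X\subset\mathbb R^d$ be compact, and let $\nu$ be a probability measure on $X$. Let $g_a:X\to[0,8\rho]$, for $a\in\mathcal A$, be $1$-Lipschitz functions with $\min_ag_a\equiv0$. There is an $(L_r,L_{\mathbb P})$-smooth environment, with state space $X$ plus one point, in which every $\epsilon$-optimal policy satisfies*
$$\bar g:=\int\sum_a\pi(a|s)g_a(s)\,d\nu(s)\le\rho .$$

*Proof.* Add an absorbing state $s_\bot$ with reward $-1$, at distance at least $2/\min\{L_r,L_{\mathbb P}\}$ from $X$. For $s\in X$ set
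$$r(s,a)=1-L_rg_a(s),\qquad\mathbb P(\cdot|s,a)=\Big(1-\frac{L_{\mathbb P}g_a(s)}2\Big)\nu+\frac{L_{\mathbb P}g_a(s)}2\,\delta_{s_\bot}.$$
By (1), we have $L_r,L_{\mathbb P}\le L_Q$ and $8\rho L_Q\le2$. So $|r|\le1$ and $\mathbb P$ is a probability kernel. Smoothness within $X$ follows from that of $g_a$. Smoothness between $X$ and $s_\bot$ follows from the choice of distance.

Always playing an action of zero loss shows that $V^*=1/(1-\gamma)$ on $X$. Every policy has value $-1/(1-\gamma)$ at $s_\bot$. Hence $Q^*(s,a)=V^*(s)-L_Qg_a(s)$ on $X$.

Let $\Delta=\int(V^*-V^\pi)\,d\nu$. Integrating (2) gives $\Delta=L_Q\bar g+\gamma(1-L_{\mathbb P}\bar g/2)\Delta$. Since $\Delta\le\epsilon/(1-\gamma)$,
$$L_Q\bar g=\Big(1-\gamma+\frac{\gamma L_{\mathbb P}\bar g}{2}\Big)\Delta\le\epsilon\Big(1+\frac{L_Q\bar g}{2}\Big).$$
This rearranges to $\bar g\le\rho$. ∎

**Proof of Theorem 2.** Let $k=\min\{\lfloor\log_2n\rfloor,d\}$ and $h=4\rho/\sqrt k$. Assign to each action $a$ a string $(a_1,\dots,a_k)\in\{0,1\}^k$, using every string. Let $\nu$ be uniform on $X=h\{0,1\}^k$, and put
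$$g_a(hz)=\frac h{\sqrt k}\sum_{i=1}^k|z_i-a_i| .$$
These functions are $1$-Lipschitz by Cauchy–Schwarz. They lie in $[0,4\rho]$ and have minimum zero, so Lemma 3 applies.

If $z$ and $z'$ differ only in coordinate $i$, the events $\{a_i\ne z_i\}$ and $\{a_i\ne z_i'\}$ are complementary. An $L$-smooth policy therefore satisfies
$$\pi(a_i\ne z_i\,|\,hz)+\pi(a_i\ne z'_i\,|\,hz')\ge1-Lh/2 .$$
Averaging over $z$ and summing over $i$ gives $\bar g\ge2\rho(1-Lh/2)$. Since $\bar g\le\rho$, we obtain
$$L\ge\frac1h=\frac{\sqrt k}{4\rho}\ge\frac29\sqrt k\,\frac{L_Q}{\epsilon}.\qquad∎$$

**Proof of Theorem 3.** Put $\tau=\lfloor\kappa\rfloor-1\ge4$, $T=\tau^2$, and $b_j=\tau-\sqrt j$ for $0\le j\le T$.

**Step 1: level sizes.** Let $m_{-1}=0$, $m_0=1$, and $m_{j+1}=\lceil e^{b_j}\rceil m_j$ for $0\le j<T$. Each multiplier is at least $2$, so $\sum_{j<T}m_j\le m_T$. Also,
$$\sum_{j<T}b_j\le\tau+\int_0^T(\tau-\sqrt u)\,du=\tau+\frac{\tau^3}{3}.$$
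It follows that
$$\log(3m_T)\le\log3+\tau^2\log2+\tau+\frac{\tau^3}3\le\frac{(\tau+1)^3}{3}\le\log n .$$
Set $n_j=m_{j-1}+m_j$ for $0\le j<T$, and $n_T=n-\sum_{j<T}n_j$. Then $n_T\ge n-2m_T\ge m_T$. For $0\le j<T$ we have
$$\frac{m_j}{n_{j+1}}\le e^{-b_j},\qquad\frac{m_j}{n_j}\ge1-e^{-b_j}. \tag{8}$$
The first inequality holds because $n_{j+1}\ge m_{j+1}$. The second is trivial for $j=0$. For $j\ge1$ it follows from $m_{j-1}/n_j\le e^{-b_{j-1}}\le e^{-b_j}$.

**Step 2: a graph.** The vertices are the maps $v:\mathcal A\to\{0,\dots,T\}$ with $|v^{-1}(j)|=n_j$ for all $j$. Join $v$ and $v'$ if, for each $j<T$, exactly $m_j$ actions have $(v(a),v'(a))=(j,j+1)$ and exactly $m_j$ have $(v(a),v'(a))=(j+1,j)$. All other actions then have $(v(a),v'(a))=(T,T)$. In particular, the level of an action changes by at most one along an edge.

This graph is regular of positive degree and is invariant under permutations of $\mathcal A$. Let $v'$ be a uniform neighbor of $v$. By symmetry, each action at level $j$ moves to level $j+1$ with probability $m_j/n_j$. Each action at level $j+1$ moves to level $j$ with probability $m_j/n_{j+1}$.

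**Step 3: a Euclidean cover.** Let $\mathcal E$ be the edge set, and fix a vertex $v_0$. Identify subsets $z\subseteq\mathcal E$ with vectors in $\{0,1\}^{\mathcal E}$, and let $\partial z$ be the set of vertices of odd degree in $z$. Let $\mathcal Z$ consist of all $z$ such that $\partial z=\{v_0\}\triangle\{v\}$ for some vertex $v$. This vertex is unique, and we denote it by $v_z$. The empty set belongs to $\mathcal Z$.

For $z,z'\in\mathcal Z$ we have $\partial(z\triangle z')=\{v_z\}\triangle\{v_{z'}\}$. Hence $z\triangle z'$ contains a path from $v_z$ to $v_{z'}$, and
$$|v_z(a)-v_{z'}(a)|\le|z\triangle z'|=\|z-z'\|_2^2\qquad\text{for every }a. \tag{9}$$
Put $c=\tau-2$ and $h=3\rho/(2c)$. Let $\nu$ be uniform on $X=h\mathcal Z$, and define
$$g_a(hz)=h\sqrt{v_z(a)} .$$
These functions are $1$-Lipschitz by (9) and the inequality $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$. They are at most $h\tau\le3\rho$, and their minimum is zero because $n_0=1$. So Lemma 3 applies.

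**Step 4: divergence across an edge.** Let $\pi$ be $\epsilon$-optimal and $L$-KL-smooth, and write $\pi_z=\pi(\cdot|hz)$. Draw $z$ uniformly from $\mathcal Z$, draw a uniform edge $e$ at $v_z$, and put $z'=z\triangle\{e\}$. Then $z'\in\mathcal Z$, $\|z-z'\|_2=1$, and $v_{z'}$ is the other endpoint of $e$. By regularity, the pair $(z,z')$ is exchangeable. Hence
$$\mathbb E\,\mathrm{KL}(\pi_z\|\pi_{z'})=\tfrac12\,\mathbb EJ(\pi_z,\pi_{z'})\le\tfrac12L^2h^2. \tag{10}$$

Let $q_j=\mathbb E\,\pi_z(\{a:v_z(a)=j\})$, so that $\bar g=h\sum_jq_j\sqrt j$. Given $(z,z')$, define $\phi(a)=b_j$ if $(v_z(a),v_{z'}(a))=(j,j+1)$ for some $j$, and $\phi(a)=0$ otherwise. The Donsker–Varadhan inequality, together with $\log u\le u-1$, gives
$$\mathrm{KL}(\pi_z\|\pi_{z'})\ge\sum_a\pi_z(a)\phi(a)-\sum_a\pi_{z'}(a)\big(e^{\phi(a)}-1\big).$$
Take expectations, conditioning on $z$ in the first sum and on $z'$ in the second. By Step 2 and exchangeability,
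$$\mathbb E\,\mathrm{KL}(\pi_z\|\pi_{z'})\ge\sum_{j<T}q_j\frac{m_j}{n_j}b_j-\sum_{j<T}q_{j+1}\frac{m_j}{n_{j+1}}e^{b_j}.$$
By (8), the second sum is at most $1$, and $b_jm_j/n_j\ge b_j-b_je^{-b_j}\ge b_j-1$. Since $b_T=0$ and $\bar g\le\rho$,
$$\mathbb E\,\mathrm{KL}(\pi_z\|\pi_{z'})\ge\sum_{j\le T}q_jb_j-2=c-\frac{\bar g}{h}\ge\frac c3 .$$
Combining this with (10) gives $L^2h^2\ge2c/3$. Finally $c\ge\kappa-4$ and $\kappa^3=3\log n$, so
$$L^2\rho^2\ge\frac{8c^3}{27}\ge\frac89\Big(1-\frac4\kappa\Big)^3\log n .$$
Substituting the value of $\rho$ proves the theorem. ∎

**Proof of the lower bound in Theorem 4.** Let $m=\lfloor\sqrt d\rfloor\ge16$ and $N=\lfloor\log n/\log m\rfloor\ge1$. Then $Nm\le d$ and $m^N\le n$. Assign to each action a string in $\{1,\dots,m\}^N$, using every string. Put $h=16\rho$, $X=[0,h]^{N\times m}$, and
$$g_a(x)=\frac1{2N}\sum_{i=1}^N\Big(x_{i,a_i}-\min_jx_{ij}\Big).$$
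These functions are $1$-Lipschitz in $\ell_\infty$, lie in $[0,8\rho]$, and have minimum zero. Let the coordinates under $\nu$ be independent, with density $\varphi(u)\propto e^{\beta u}$ on $[0,h]$, where $\beta h=\frac12\log m$. Apply Lemma 3.

The density is increasing, so its mean $\bar u$ is at least $h/2$. Also $\varphi\ge1/(h\sqrt m)$, which gives
$$\mathbb E\min_jx_{ij}\le\int_0^he^{-\sqrt m\,u/h}\,du\le\frac h4 .$$
The function $\Psi(u)=\int_0^u(\bar u-y)\varphi(y)\,dy$ vanishes at $0$ and $h$, and satisfies $0\le\Psi\le h\varphi/\beta$. Integration by parts thus gives, for every Lipschitz $\psi:X\to\mathbb R$,
$$\mathbb E\big[(\bar u-x_{ij})\psi(x)\big]\le\frac h\beta\,\mathbb E|\partial_{ij}\psi(x)|. \tag{11}$$

An $L$-smooth policy is differentiable almost everywhere on $X$. At such a point, $\sum_a|\langle\nabla\pi(a|x),\xi\rangle|\le L$ for every sign vector $\xi$. Khintchine's inequality states that $\mathbb E_\xi|\langle y,\xi\rangle|\ge\|y\|_2/\sqrt2$ for uniform $\xi$. Hence $\sum_a\|\nabla\pi(a|x)\|_2\le\sqrt2L$. By (11) and Cauchy–Schwarz,
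$$\frac1N\,\mathbb E\sum_a\pi(a|x)\sum_i(\bar u-x_{i,a_i})\le\frac h{\beta N}\,\mathbb E\sum_a\sum_i|\partial_{i,a_i}\pi(a|x)|\le\frac{\sqrt2\,hL}{\beta\sqrt N}.$$
For an $\epsilon$-optimal policy we conclude that
$$\frac h8=2\rho\ge2\bar g\ge\frac h4-\frac{\sqrt2\,hL}{\beta\sqrt N}.$$
Since $N\log m\ge\frac12\log n$ and $\log m\ge\frac13\log d$, this yields
$$L\ge\frac{\sqrt N\log m}{256\sqrt2\,\rho}\ge\frac{\sqrt{\log d\,\log n}}{256\sqrt{12}\,\rho}\ge10^{-3}\sqrt{\log d\,\log n}\ \frac{L_Q}{\epsilon}.\qquad∎$$
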